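# A symmetry proof of the bias correction of the cross-validation criterion based on Kullback–Leibler information

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yanagihara, Tonda and Matsumoto showed that the bias of the likelihood cross-validation (CV) criterion falls from $O(n^{-1})$ to $O(n^{-2})$ when the validated observation keeps the weight $1/(2n)+O(n^{-2})$. We give a simpler proof. The risk and the expected criterion are read off from one function of two observation weights. Its derivatives satisfy two exact identities, which give the constant $1/2$ as $\int_0^1(1-t)\,dt$. No stochastic expansion of an estimator is used, and the leading term of the bias need not be evaluated. The model may be misspecified. The regularity conditions, which the original paper leaves unstated, are made explicit: four locally dominated derivatives with eighth moments, a nonsingular expected Hessian, and negligible tails of the estimators.

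*AMS 2000 subject classification:* primary 62H12; secondary 62F12

*Keywords:* Bias correction; Cross-validation; Exchangeability; Infinitesimal jackknife; Model misspecification; Weighted log-likelihood function

## 1. Introduction

Suppose that $p$-dimensional observations $y_1,\dots,y_n$ follow the true model
$$M^*:\quad y_i\sim \text{i.i.d. }\varphi(y), \tag{1}$$
and are fitted by a candidate model
$$M:\quad y_i\sim \text{i.i.d. }f(y|\theta),\qquad \theta\in\Theta\subset\mathbb R^q. \tag{2}$$
The density $\varphi$ need not belong to the candidate family. The fit is assessed by the predictive Kullback–Leibler risk.

Stone [9,10] studied the cross-validation (CV) criterion, which estimates this risk, and Burman [1] reduced the bias of cross-validation by adding correction terms. Yanagihara, Tonda and Matsumoto [14] instead left a small weight on the validated observation. Their main result, Theorem 2 of [14], says that the resulting corrected CV (CCV) criterion has bias $O(n^{-2})$. Yanagihara et al. [15] extended the construction to general discrepancy functions, and Yanagihara and Fujisawa [13] reached higher orders by combining leave-$k$-out criteria. Multifold criteria were studied by Fushiki [3] and Vidoni [11].

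The proof in [14] expands the leave-one-out estimator to second order, using the array of third derivatives of the log-likelihood. It substitutes this into the criterion and evaluates the expectations, obtaining a trace. A second pair of expansions, for the reweighted estimator and for CCV, produces the same trace with the opposite sign.

Our purpose is to obtain this cancellation without calculating either side. We let the weights of two observations vary. Swapping these observations gives one exact identity, and the likelihood equation gives another. Beyond these identities, only the orders of magnitude of derivatives are needed. Lemma 1 supplies them and also justifies taking expectations of remainders, a step that [14] leaves to its regularity conditions.

Several ingredients are known. Differentiation with respect to weights is the infinitesimal jackknife (Jaeckel [6], Efron [2]). The pathwise form of (9) below appears, for example, in Koh and Liang [7], and Giordano et al. [4] bound higher derivatives. Treating the future observation as one of $n+1$ exchangeable observations is standard (see, e.g., [5]). Litman and Guo [8, Appendix F.3] combine exchangeability with a first-order expansion in the weights. The case $s=0$ of our identity (13) corresponds to Eq. (19) of [14]. We have not found the combination of (12) and (13) in earlier work.

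Section 2 defines the risk and the criteria and lists the conditions. Section 3 proves the main theorem and then recovers Theorem 1 of [14] as a corollary. Section 4 examines the conditions and an exactly solvable example.

## 2. Risk and cross-validation criteria

Write $\ell_i(\theta)=\log f(y_i|\theta)$, and let $g_i(\theta)$ and $H_i(\theta)$ be its gradient and Hessian. All expectations are taken under $M^*$, and $\|\cdot\|$ is the Euclidean norm of a vector or array. For $0\le c\le1$, let
$$\hat\theta=\arg\max_{\theta\in\Theta}\sum_{j=1}^n\ell_j(\theta),\qquad 
\tilde\theta_i=\arg\max_{\theta\in\Theta}\Big\{(1-c)\ell_i(\theta)+\sum_{j\ne i}\ell_j(\theta)\Big\}. \tag{3}$$
As usual, these maximizers are taken to exist and to be selected measurably, by a rule that ignores the order of the observations. With $u\sim\varphi$ independent of the sample, the risk is
$$R_{\rm KL}=-2nE[\log f(u|\hat\theta)]. \tag{4}$$
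The criterion with parameter $c$ and its bias are
$${\rm CV}(c)=-2\sum_{i=1}^n\ell_i(\tilde\theta_i),\qquad B(c)=R_{\rm KL}-E[{\rm CV}(c)]. \tag{5}$$
The ordinary CV criterion is ${\rm CV}(1)$.

The theorems of [14] are stated under regularity conditions that are not listed there. For a given sequence $c=c_n$, we use the following.

**(C1)** On a neighborhood of an interior point $\theta_0$ of $\Theta$, $\log f(y|\theta)$ is four times continuously differentiable in $\theta$. On this neighborhood, it and its derivatives up to order four are bounded in norm by a function $m(y)\ge1$ with $E[m(y_1)^8]<\infty$.

**(C2)** $E[g_1(\theta_0)]=0$, and $J=-E[H_1(\theta_0)]$ is positive definite.

**(C3)** For $(z,\theta^*)=(u,\hat\theta)$ and $(z,\theta^*)=(y_1,\tilde\theta_1)$, and for every $\delta>0$,
$$P(\|\theta^*-\theta_0\|>\delta)=O(n^{-4}),\qquad E\big[|\log f(z|\theta^*)|^4\big]=O(1).$$

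Four derivatives are also what Taylor's theorem calls for in the expansion (17) of [14]. Condition (C3) serves only to discard samples on which an estimator is far from $\theta_0$. Section 4 shows that it holds automatically in the classical compact setting. Neither compactness of $\Theta$ nor concavity of the log-likelihood is assumed in Section 3.

We use one elementary tail bound. If $x_1,\dots,x_N$ are independent with mean zero and uniformly bounded eighth moments, then for each $\eta>0$,
$$P\Big(\Big|N^{-1}\sum_{i=1}^N x_i\Big|>\eta\Big)=O(N^{-4}). \tag{6}$$
This follows from Markov's inequality, since only $O(N^4)$ terms of $(\sum_i x_i)^8$ have nonzero mean.

## 3. Bias correction by symmetry

### 3.1. Asymptotic expansion of the bias

Put $N=n+1$, and let $y_1,\dots,y_N$ be i.i.d. from $\varphi$. For $(s,t)\in[0,1]^2$, define
$$Q(\theta;s,t)=\frac1N\Big\{s\,\ell_1(\theta)+t\,\ell_2(\theta)+\sum_{i=3}^N\ell_i(\theta)\Big\}. \tag{7}$$
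This family contains both estimation problems in (3).

- At $(s,t)=(0,1)$, the maximizer is $\hat\theta$ for the sample $y_2,\dots,y_N$, and $y_1$ is a future observation.
- At $(s,t)=(1-c,0)$, the maximizer is $\tilde\theta_1$ for the sample $y_1,y_3,\dots,y_N$.

We first remove the rare samples on which the maximizer may fail to be smooth in $(s,t)$. Let $2\lambda$ be the smallest eigenvalue of $J$, and put $m_i=m(y_i)$ and $\mu=E[m_1]+1$. Fix a closed ball $K$ with center $\theta_0$ and radius $\delta\le\lambda/(2\mu)$ inside the neighborhood in (C1). Fix $\eta>0$ with $6\eta<\lambda\min(1,\delta)$. With a bar denoting the average over $i=1,\dots,N$, let $G$ be the event
$$\|\bar g(\theta_0)\|\le\eta,\qquad \|\bar H(\theta_0)+J\|\le\eta,\qquad \bar m\le\mu,\qquad \max_i m_i\le\eta N. \tag{8}$$
This event is invariant under permutations of the observations and does not depend on $(s,t)$. Moreover, $P(G^c)=O(n^{-4})$: apply (6) to the first three conditions, and note that the last fails with probability at most $NE[m_1^8]/(\eta N)^8$.

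**Lemma 1.** *Assume (C1) and (C2).*

(i) *On $G$, the function $Q(\cdot\,;s,t)$ has a unique maximizer $\theta(s,t)$ over $K$, which is interior to $K$. The eigenvalues of $-\nabla^2Q$ are at least $\lambda$ throughout $K$.*

(ii) *The function $r(s,t)=E[1_G\,\ell_1(\theta(s,t))]$ is of class $C^3$ on $[0,1]^2$, and its partial derivatives of order $k=1,2,3$ are uniformly $O(n^{-k})$. With $g_i$ and $A=-\nabla^2Q$ evaluated at $\theta(s,t)$,*
$$a(s,t):=\frac{\partial r}{\partial s}=\frac1N E[1_G\,g_1'A^{-1}g_1],\qquad 
b(s,t):=\frac{\partial r}{\partial t}=\frac1N E[1_G\,g_1'A^{-1}g_2]. \tag{9}$$

(iii) *If (C3) also holds, then*
$$B(c_n)=2n\{r(1-c_n,0)-r(0,1)\}+O(n^{-2}). \tag{10}$$

**Proof.** (i) On $G$, the $\theta$-derivatives of $Q-\bar\ell$ have norm at most $2\eta$ on $K$. Hence $\|\nabla Q(\theta_0)\|\le3\eta$, and $\|\nabla^2Q+J\|\le3\eta+\mu\delta\le\lambda$ on $K$. This gives the eigenvalue bound and strict concavity. On the boundary of $K$ we have $Q(\theta)-Q(\theta_0)\le3\eta\delta-\lambda\delta^2/2<0$, so the maximizer is interior.

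(ii) By the implicit function theorem applied to $\nabla Q=0$, the maximizer is of class $C^3$, with
$$\partial_s\theta=N^{-1}A^{-1}g_1,\qquad \partial_t\theta=N^{-1}A^{-1}g_2.$$
The first derivatives of $\ell_1(\theta(s,t))$ are therefore $N^{-1}g_1'A^{-1}g_j$, $j=1,2$.

To bound further derivatives, we count two kinds of factors. Entries of $A^{-1}$ and $\theta$-derivatives of $Q$ are bounded by a constant on $G$. The $\theta$-derivatives of $\ell_1$ and $\ell_2$ are bounded by $m_1+m_2$. Differentiate a product of such factors in $s$ or $t$, using the chain rule, (7) and $\partial A^{-1}=-A^{-1}(\partial A)A^{-1}$. The result is $N^{-1}$ times a fixed number of such products. Each has one more factor of the second kind, and the highest order of $\theta$-derivative rises by at most one.

Thus, for $k\le3$, the $k$th derivatives of $\ell_1(\theta(s,t))$ involve $\theta$-derivatives of order at most four and are bounded by $CN^{-k}(m_1+m_2)^{k+1}$, where $C$ is a constant. This bound is integrable, so we may differentiate under the expectation.

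(iii) Let $(s,t)$ be $(0,1)$ or $(1-c_n,0)$, and let $\theta^*$ be the corresponding maximizer over $\Theta$. Then $-2nE[\ell_1(\theta^*)]$ equals $R_{\rm KL}$ or $E[{\rm CV}(c_n)]$, respectively. Outside $F=G^c\cup\{\theta^*\notin K\}$ we have $\theta^*=\theta(s,t)$. By Hölder's inequality,
$$|E[\ell_1(\theta^*)]-r(s,t)|\le E\big[1_F(|\ell_1(\theta^*)|+m_1)\big]=O\big(P(F)^{3/4}\big)=O(n^{-3}).\qquad\square$$

Put $a_n=a(1,1)$. By Lemma 1(ii), $a_n=O(n^{-1})$, and $a(s,t)=a_n+O(n^{-2})$ uniformly on the square.

**Theorem 1.** *Assume (C1)–(C3), and let $0\le1-c_n=O(n^{-1})$. Then*
$$B(c_n)=\{2n(1-c_n)-1\}\,a_n+O(n^{-2}). \tag{11}$$

**Proof.** Swapping $y_1$ and $y_2$ interchanges $s$ and $t$ in (7). Since $A$ is symmetric, (9) gives
$$b(s,t)=b(t,s). \tag{12}$$
At $t=1$, the likelihood equation is $sg_1+g_2+\dots+g_N=0$. Multiply it by $N^{-1}1_G\,g_1'A^{-1}$ and take expectations. The $n$ observations $y_2,\dots,y_N$ enter symmetrically, so
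$$s\,a(s,1)+n\,b(s,1)=0. \tag{13}$$
These two identities give
$$b(0,1)=0,\qquad b(1,1)=-\frac{a_n}{n},\qquad b(1,t)=b(t,1)=-\frac{t\,a_n}{n}+O(n^{-3}).$$
The mixed derivative $\partial_s\partial_t b$ is a third derivative of $r$, so it is $O(n^{-3})$. Integrating it over $[0,1]\times[t,1]$ yields, uniformly in $t$,
$$b(0,t)=b(0,1)+b(1,t)-b(1,1)+O(n^{-3})=\frac{(1-t)\,a_n}{n}+O(n^{-3}).$$
Therefore
$$r(0,1)-r(0,0)=\int_0^1b(0,t)\,dt=\frac{a_n}{2n}+O(n^{-3}),$$
whereas
$$r(1-c_n,0)-r(0,0)=\int_0^{1-c_n}a(s,0)\,ds=(1-c_n)\,a_n+O(n^{-3}).$$
Subtracting and using (10) proves (11). $\square$

### 3.2. Corrected CV criterion

The last two displays explain the correction. Up to $O(n^{-3})$, adding one independent observation has the same expected effect as giving weight $1/(2n)$ to the validated observation.

**Definition** (Yanagihara, Tonda and Matsumoto [14]). For any sequence of constants $c_n=1-1/(2n)+O(n^{-2})$, the corrected CV criterion is ${\rm CCV}={\rm CV}(c_n)$.

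**Theorem 2** (Theorem 2 of [14]). *For any such sequence, under (C1)–(C3),*
$$R_{\rm KL}-E[{\rm CCV}]=O(n^{-2}).$$

**Proof.** We have $0\le c_n\le1$ for large $n$. In (11), both $2n(1-c_n)-1$ and $a_n$ are $O(n^{-1})$. $\square$

### 3.3. Ordinary CV criterion

The proof of Theorem 2 is complete, and it did not use the value of $a_n$. Evaluating $a_n$ by the delta method gives the other theorem of [14]. Let $I=E[g_1(\theta_0)g_1(\theta_0)']$.

**Corollary** (Theorem 1 of [14]). *Under (C1)–(C3) with $c_n=1$,*
$$R_{\rm KL}-E[{\rm CV}(1)]=-\frac1n\operatorname{tr}(J^{-1}I)+O(n^{-2}).$$

**Proof.** By (11), it suffices to show that $Na_n=\operatorname{tr}(J^{-1}I)+O(n^{-1})$. Take $(s,t)=(1,1)$, and let $S$ be the average of $g_ig_i'$ at $\theta(1,1)$. By exchangeability, $Na_n=E[1_G\operatorname{tr}(A^{-1}S)]$.

Let $Z$ collect the centered sample means of $m_i^2$ and of $g_i$, $H_i$, $\nabla H_i$, $g_ig_i'$ and $\nabla(g_ig_i')$ at $\theta_0$. Then $E\|Z\|^2=O(n^{-1})$. By the Cauchy–Schwarz inequality, $E[1_GZ]=-E[1_{G^c}Z]=O(n^{-5/2})$. So it is enough to show that, on $G$, the matrix $A^{-1}S-J^{-1}I$ is a fixed linear function of $Z$ plus $O(\|Z\|^2)$, with a nonrandom constant.

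Put $\Delta=\theta(1,1)-\theta_0$. Lemma 1(i) gives $\|\Delta\|\le\min(\delta,\|Z\|/\lambda)$. Expanding the likelihood equation then gives $\Delta=J^{-1}\bar g(\theta_0)+O(\|Z\|^2)$.

For $w_i=H_i$ or $w_i=g_ig_i'$, the second derivatives of $w_i$ are $O(m_i^2)$ on $K$. Hence
$$\bar w(\theta(1,1))=\bar w(\theta_0)+E[\nabla w_1(\theta_0)]\Delta+O\big(\|Z\|\|\Delta\|+(1+\|Z\|)\|\Delta\|^2\big).$$
By the bound on $\Delta$, the remainder is both $O(\|Z\|)$ and $O(\|Z\|^2)$. Thus $A-J$ and $S-I$ are $O(\|Z\|)$ and are linear in $Z$ up to $O(\|Z\|^2)$. Since $A^{-1}$ is bounded, $A^{-1}=J^{-1}+O(\|Z\|)$. The claim now follows from
$$A^{-1}S-J^{-1}I=A^{-1}\{(S-I)-(A-J)J^{-1}I\}.\qquad\square$$

## 4. Examination of the conditions and an example

Some condition like (C3) is unavoidable. The Bernoulli model satisfies (C1) and (C2), but its risk is infinite because $\hat\theta=0$ with positive probability. We consider two standard settings, assuming (C1) and (C2) in both.

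*Compact parameter space.* Suppose that $\Theta$ is compact, that $\log f(y|\theta)$ is continuous in $\theta$ with $|\log f(y|\theta)|\le m(y)$ on $\Theta$, and that $\theta_0$ is the unique maximizer of $E[\ell_1(\theta)]$. Then (C3) holds for every sequence $c_n\in[0,1]$.

The moment bound is immediate. For the tail bound we follow Wald [12]. By dominated convergence and compactness, $\{\theta\in\Theta:\|\theta-\theta_0\|\ge\delta\}$ is covered by finitely many sets $V$ for which $\xi_i=\sup_{\theta\in V}\ell_i(\theta)-\ell_i(\theta_0)$ has negative mean. The event $\tilde\theta_1\in V$ forces $(1-c)\xi_1+\xi_2+\dots+\xi_n\ge0$. Since $|\xi_i|\le2m_i$, this has probability $O(n^{-4})$ by (6). The case $c=0$ covers $\hat\theta$.

*Concave log-likelihood.* If $\Theta$ is convex and $\log f(y|\theta)$ is concave in $\theta$, then on $G$ the point $\theta(s,t)$ is the unique global maximizer. Since $K$ can be taken arbitrarily small, the tail bound in (C3) is automatic, and only the moment bound has to be checked.

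Finally, let the candidate model be $N(\theta,1)$ and the true model be $N(0,\sigma^2)$, so that (C1)–(C3) hold. Here $E(u-\hat\theta)^2=\sigma^2(n+1)/n$ and $E(y_1-\tilde\theta_1)^2=\sigma^2n(n-1)/(n-c)^2$. Hence
$$B(c)=\sigma^2\Big\{n+1-\frac{n^2(n-1)}{(n-c)^2}\Big\},$$
and in particular
$$B(1)=-\frac{\sigma^2}{n-1},\qquad B\Big(1-\frac1{2n}\Big)=\frac{\sigma^2}{n^2}+O(n^{-3}).$$
At $n=20$, the exact formula gives about $-0.0526\,\sigma^2$ and $0.0027\,\sigma^2$. These expressions agree with the Corollary and Theorem 2, and show that the order $n^{-2}$ in Theorem 2 is attained.

## References

[1] P. Burman, A comparative study of ordinary cross-validation, $v$-fold cross-validation and the repeated learning-testing methods, Biometrika 76 (1989) 503–514.

[2] B. Efron, The Jackknife, the Bootstrap and Other Resampling Plans, SIAM, Philadelphia, 1982.

[3] T. Fushiki, Estimation of prediction error by using $K$-fold cross-validation, Statist. Comput. 21 (2011) 137–146.

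[4] R. Giordano, M.I. Jordan, T. Broderick, A higher-order Swiss army infinitesimal jackknife, arXiv:1907.12116, 2019.

[5] D. Haussler, N. Littlestone, M.K. Warmuth, Predicting $\{0,1\}$-functions on randomly drawn points, Inform. and Comput. 115 (1994) 248–292.

[6] L.A. Jaeckel, The infinitesimal jackknife, Bell Laboratories Memorandum, 1972.

[7] P.W. Koh, P. Liang, Understanding black-box predictions via influence functions, in: Proceedings of the 34th International Conference on Machine Learning, 2017, pp. 1885–1894.

[8] E. Litman, G. Guo, A theory of generalization in deep learning, arXiv:2605.01172, 2026.

[9] M. Stone, Cross-validatory choice and assessment of statistical predictions, J. Roy. Statist. Soc. Ser. B 36 (1974) 111–147.

[10] M. Stone, An asymptotic equivalence of choice of model by cross-validation and Akaike's criterion, J. Roy. Statist. Soc. Ser. B 39 (1977) 44–47.

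[11] P. Vidoni, Estimating the Kullback–Liebler risk based on multifold cross-validation, Statist. Neerlandica 69 (2015), doi:10.1111/stan.12070.

[12] A. Wald, Note on the consistency of the maximum likelihood estimate, Ann. Math. Statist. 20 (1949) 595–601.

[13] H. Yanagihara, H. Fujisawa, Iterative bias correction of the cross-validation criterion, Scand. J. Statist. 39 (2012) 116–130.

[14] H. Yanagihara, T. Tonda, C. Matsumoto, Bias correction of cross-validation criterion based on Kullback–Leibler information under a general condition, J. Multivariate Anal. 97 (2006) 1965–1975.

[15] H. Yanagihara, K.-H. Yuan, H. Fujisawa, K. Hayashi, A class of cross-validatory model selection criteria, Hiroshima Math. J. 43 (2013) 149–177.
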